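# Linear Convergence of a Restarted Spectral Conjugate Gradient Method in Arbitrarily Flat Two-Scale Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restart test is added to the spectral PRP conjugate gradient method, with an exact or an Armijo-type line search. The objective is assumed to satisfy a two-scale valley condition, in which the curvature along the valley may vanish to any order. Under this condition, the function values are proved to converge linearly for every fixed cycle length exceeding the number of stiff directions. In particular, with cycle length equal to the dimension, they converge linearly from every starting point on full-rank least $p$th power problems with even $p\ge4$, and on all log-sum-exp functions that are bounded below. The latter include unregularized logistic regression, whether or not the infimum is attained. The method uses neither the optimal value nor the order of degeneracy.

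## 1. Introduction

Conjugate gradient methods are popular for large problems because they store a few vectors and solve no linear systems. The classical explanation of their speed requires a minimizer with a nonsingular Hessian. Many problems have no such minimizer, and some have no minimizer at all.

Consider
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. Jiang, Deng, Zheng and Wan [1] study the directions $d_0=-g_0$ and
$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}, \tag{1.2}$$
written here in the equivalent form of Cheng [2]. With exact line search, this is the Polak–Ribière–Polyak (PRP) method. In [1], $\liminf\|g_k\|=0$ is proved without a rate. The largest iteration counts reported there, above $10^4$, occur on Powell's singular function in four variables.

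At a nonsingular minimizer, restarted PRP methods converge $n$-step quadratically [3, 4]. For a penalty function with $r$ constraints, Luenberger [5] showed that cycles of $r+1$ steps remove the large eigenvalues from the asymptotic rate. His idea underlies the present work. At a degenerate minimizer, however, the condition number becomes unbounded as the iterates converge, and the nonlinear terms cannot be neglected.

The closest result for degenerate minimizers is due to Davis, Drusvyatskiy and Jiang [6]; see also [7]. Under quartic growth, or more generally growth of constant order along a ravine, they reach accuracy $\tau$ locally in $O(\log^2(1/\tau))$ gradient evaluations. They interlace short gradient steps with Polyak steps, which use the optimal value. If only a lower bound is known, another logarithm appears.

For logistic loss on general data, Telgarsky [8] proved that $1/\tau$ is the sharp order for greedy coordinate descent, and Ji and Telgarsky [9] obtained a sublinear rate for gradient descent. A linear rate for a gradient method is known on separable data [10]. Logarithmic dependence on $\tau$ is also known for geometric programming [11] and $\ell_p$ regression [12], by methods that solve linear systems.

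In this paper, the recurrence (1.2) is shown to converge linearly beyond quartic growth. It is restarted every $n$ steps, and also when the gradient norm falls to the power $5/4$ of its value at the last restart. With either line search of Section 2, accuracy $\tau$ in function value is reached in $O(\log(1/\tau))$ iterations, from every starting point, in the following cases.

1. The function is convex and of class $C^p$, with $p\ge4$ even, and grows like $\|v\|^p$ along the kernel of the Hessian at a minimizer.
2. The function has the form $\ln\sum_ic_ie^{b_i^Tx}$, with $c_i>0$, and is bounded below.

The constants depend on the problem. Both cases follow from one theorem, which does not assume convexity. Its proof shows that the stiff component of a suitably normalized direction follows the conjugate residual recurrence, with uniformly small errors. Once that component is negligible, the method takes a long step along the valley.

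Section 2 states the algorithm, and Section 3 proves the rate. Section 4 verifies the assumption for the problems above. Section 5 concludes.

## 2. Restarted Spectral PRP Conjugate Gradient Algorithm

Within each cycle, the iterates are numbered from zero. Put $G_k=\|g_k\|$. Formula (1.2) gives $g_k^Td_k=-G_k^2$. As long as the gradients are nonzero, define
$$q_k=-\frac{G_k^2}{\|d_k\|^2}d_k,\quad \rho_k=\|q_k\|,\quad w_k=\frac{q_k}{\rho_k^2},\quad e_k=g_{k+1}^Tw_k,\quad \gamma_k=\frac{g_k^Ty_{k-1}}{G_k^2}.$$
Thus $q_k$ is the projection of $g_k$ on the search line, $q_0=g_0$, $\rho_k\le G_k$, and $g_k^Tw_k=1$. The number $e_k$ is the relative line search error. For quadratics, this normalization goes back to Hestenes and Stiefel [13].

**Lemma 2.1.** *For $k\ge1$,*
$$w_k=\gamma_kw_{k-1}+\theta_k\frac{g_k}{G_k^2},\qquad \theta_k=1-\gamma_ke_{k-1}, \tag{2.1}$$
$$w_k^Ty_{k-1}=\gamma_k(1-\gamma_k)e_{k-1},\qquad \frac1{\rho_k^2}=\frac{\gamma_k^2}{\rho_{k-1}^2}+\frac{1-\gamma_k^2e_{k-1}^2}{G_k^2}. \tag{2.2}$$

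*Proof.* Since $w_k=-d_k/G_k^2$, (2.1) restates (1.2). Take its inner product with $y_{k-1}$, using $w_{k-1}^Ty_{k-1}=e_{k-1}-1$, and take its squared norm. This gives (2.2). □

We write $x_{k+1}=x_k-t_kq_k$, fix a maximal step length $\Delta\ge1$, and use either of two rules.

*Exact rule.* Let $t_k$ be the smallest $t>0$ for which $g(x_k-tq_k)^Tq_k=0$ or $t\rho_k=\Delta$.

*Armijo-type rule.* Compute
$$\lambda_k=\frac{q_k^T\big(g_k-g(x_k-q_k)\big)}{\rho_k^2},\qquad \bar t_k=\frac1{\max\{\lambda_k,\rho_k/\Delta\}}.$$
Let $t_k$ be the largest $t\in\{\bar t_k,\bar t_k/2,\bar t_k/4,\dots\}$ such that
$$f(x_k-tq_k)\le f(x_k)-t\rho_k^2/4. \tag{2.3}$$

The second rule needs two gradients per iteration. Initial steps based on a difference quotient are also used in [4].

**Algorithm 2.2.**

*Step 1.* Choose $X_1\in\mathbb R^n$ and positive integers $m_1,m_2,\dots$. Set $j:=1$.

*Step 2.* If $g(X_j)=0$, stop. Otherwise set $x_0:=X_j$ and $k:=0$.

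*Step 3.* Compute $d_k$ by (1.2), with $d_0=-g_0$, and compute $x_{k+1}$ by the chosen rule. Set $k:=k+1$.

*Step 4.* If $k=m_j$ or
$$\|g_k\|\le\|g_0\|^{5/4}, \tag{2.4}$$
set $X_{j+1}:=x_k$ and $j:=j+1$, and go to Step 2. Otherwise go to Step 3.

If the algorithm stops, we extend $\{X_j\}$ as a constant sequence.

**Proposition 2.3.** *Suppose that $0<T\le1/\rho_k$ and that $q_k^TH(x_k-tq_k)q_k\le\rho_k^2/T$ for $0\le t\le\max\{1,T\}$. Then*
$$f(x_k)-f(x_{k+1})\ge T\rho_k^2/8.$$
*In particular, if $K\ge\max\{1,G_0\}$ and $\|H\|\le K$ on the segment $[x_0,x_0-g_0]$, then*
$$f(x_0)-f(x_1)\ge G_0^2/(8K). \tag{2.5}$$

*Proof.* On $[0,T]$, the derivative of $f(x_k-tq_k)$ is at most $-\rho_k^2(1-t/T)$. The exact rule therefore has $t_k\ge T$ and gains at least $T\rho_k^2/2$. In the other rule, $\bar t_k\ge T$ and every $t\le T$ satisfies (2.3), so $t_k\ge T/2$. For (2.5), take $T=1/K$. □

**Remark 2.4.** The line search in [1] enforces $f(x_k)-f(x_{k+1})\ge\delta_2\|x_{k+1}-x_k\|^2$ with a fixed $\delta_2>0$. Under that condition, linear convergence of the values makes the step lengths summable, and the iterates converge. Linear convergence to an unattained infimum is then impossible. This is why (2.3) has no such term.

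## 3. Linear Convergence

Fix $0<\mu\le L$, $K\ge1$ and an integer $r\ge0$. Put $\kappa=L/\mu$.

**Definition 3.1.** Let $\mathbb R^n=U\oplus V$ be an orthogonal splitting with $\dim U\le r$, and let $P,Q$ be the projections on $U,V$. The function $f$ has an *$(\varepsilon,h)$-valley* at $\bar x$ if $A=PH(\bar x)P$, as an operator on $U$, has its eigenvalues in $[\mu,L]$, and
$$\|PH(x)P-A\|\le K\|x-\bar x\|,\qquad \|PH(x)Q\|\le h,\qquad \|QH(x)Q\|\le h^2 \tag{3.1}$$
on the box
$$B=\{x:\ \|P(x-\bar x)\|\le\varepsilon/h,\ \|Q(x-\bar x)\|\le\varepsilon/h^2\}.$$

**Assumption 3.2.** There are a number $f^*$ and a set $W$ such that, with $F=f-f^*$, every $x\in W$ has the following properties.

(i) $F(x)\ge0$, $\|g(x)\|\le1$, and $\|H\|\le K$ on the unit ball around $x$.

(ii) If $\|g(x)\|^2<F(x)/K$, there is a splitting for which the numbers
$$\varepsilon=\|Qg(x)\|,\qquad h=K\varepsilon/\sqrt{F(x)}$$
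satisfy $0<\varepsilon\le h^2$, and $f$ has an $(\varepsilon,h)$-valley at $x$.

The splitting may depend on $x$. Since $\varepsilon>0$ forces $V\ne\{0\}$, we may take $r\le n-1$. The number $\kappa$ concerns only the stiff space $U$. The inequality $\varepsilon\le h^2$ means $F\le K^2\varepsilon$, so the assumption implies
$$F\le K^2\|g\|\quad\text{on }W. \tag{3.2}$$

We first study the iteration without restarts. Through Proposition 3.6, suppose that $f$ has an $(\varepsilon,h)$-valley at $x_0$, and that
$$\|Qg_0\|\le\varepsilon\le G_0\le\frac{\varepsilon}{4Mh},\qquad 0<\varepsilon\le h^2,\qquad G_0^2\le\omega:=\varepsilon h. \tag{3.3}$$
Here $M$ is a large parameter. It follows that $h\le1/(4M)$ and that both radii of $B$ are at most one.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\mu,L,K$. They do not depend on $k$, $r$, $n$ or $M$. "Large $M$" means that $M$ exceeds a constant of the same kind. Put
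$$u_k=Pq_k,\qquad a_k=\|u_k\|,\qquad \nu_k=u_k^TAu_k,\qquad z_k=q_k-g_{k+1},$$
$$Y_k=\rho_k^2/a_k,\qquad \eta_k=\omega/a_k,\qquad \sigma_k=\|Q(q_k-g_k)\|.$$
Call $k$ *regular* if $g_k\ne0$, $a_k\ge M\omega$ and $\rho_k\ge\varepsilon/2$. Let $N$ be the first index that is not regular. Thus $\eta_k\le1/M$ for $k<N$.

**Lemma 3.3.** *For large $M$ and every $k<N$,*
$$x_{k+1}\in x_0+\tfrac12(B-x_0),\qquad \|Q(g_{k+1}-g_0)\|\le\frac{\varepsilon}{16},\qquad t_k\le\frac{2\rho_k^2}{\nu_k}. \tag{3.4}$$
*If also $G_{k+1}\ge\varepsilon/2$, as is the case when $k+1<N$, then*
$$\begin{gathered}a_{k+1}\le\Big(1-\frac1{200\kappa^2}\Big)a_k,\qquad \sigma_{k+1}\le\frac{\varepsilon}{16},\\ |\gamma_{k+1}-1|\le\frac12,\qquad G_{k+1}\le8\kappa\frac{\rho_{k+1}\rho_k}{a_k}.\end{gathered} \tag{3.5}$$
*In particular, $N$ is finite.*

*Proof.* Assume (3.4) and (3.5) for all indices below $k$. Every implied constant below is derived from these explicit bounds, so none grows during the induction.

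*Part 1: the line search.* For $j\le k$ we have $\|Qq_j\|\le2\varepsilon$. Hence
$$\rho_j\asymp a_j+\varepsilon,\qquad \rho_j\le Y_j\asymp a_j+\varepsilon^2/a_j.$$
Since the $a_j$ decrease geometrically,
$$\sum_{j\le k}Y_j\lesssim a_0+\frac{\varepsilon^2}{a_k}\le\frac{2\varepsilon}{Mh}, \tag{3.6}$$
and, for $k\ge1$,
$$\rho_k\lesssim\rho_{k-1},\qquad \rho_{k-1}/a_{k-1}\lesssim\rho_k/a_k. \tag{3.7}$$

Let $x=x_k-tq_k$ with $0\le t\le\max\{1,2\rho_k^2/\nu_k\}$. The $j$th segment of the path from $x_0$ to $x$ moves by $O(Y_j)$ in $U$. It moves by $O(\varepsilon\rho_j^2/a_j^2)=O(Y_j+\varepsilon^3/a_j^2)$ in $V$. Consequently,
$$\|P(x-x_0)\|\lesssim\frac{\varepsilon}{Mh},\qquad \|x-x_0\|\lesssim a_0+\frac{\varepsilon^2}{a_k}+\frac{\varepsilon^3}{a_k^2}\lesssim\frac{\varepsilon}{Mh^2}.$$
So $x$ lies in the half box, and (3.1) gives $\|Q(g(x)-g_0)\|=O(\varepsilon/M)$. By (3.3), we also have
$$a_k\|x-x_0\|\lesssim a_0^2+\varepsilon^2+\varepsilon^3/a_k\lesssim\omega.$$
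Therefore
$$PH(x)q_k=Au_k+O(\omega),\qquad QH(x)q_k=O(ha_k),\qquad q_k^TH(x)q_k=\nu_k(1+O(\eta_k)).$$
The segment has length $O(1/M)$, so the bound $\Delta$ is inactive. The Armijo-type rule accepts its first trial, which gains $(\frac12+O(\eta_k))\bar t_k\rho_k^2$. Both rules thus give
$$\begin{gathered}t_k=\frac{\rho_k^2}{\nu_k}(1+O(\eta_k)),\qquad e_k=O(\eta_k),\\ Py_k=-t_k(Au_k+O(\omega)),\qquad Qy_k=O(t_kha_k)=O(hY_k).\end{gathered} \tag{3.8}$$
This proves (3.4), and also $\|y_k\|\le3\kappa Y_k$.

*Part 2: consecutive gradients.* We claim that
$$g_{k+1}^Tg_k=O(\eta_kY_k^2). \tag{3.9}$$
For $k=0$, the left side is $e_0\rho_0^2$. For $k\ge1$, (2.2) and (3.8) give, respectively,
$$q_k^Ty_{k-1}=O(\eta_{k-1}\rho_k^2),\qquad q_k^Ty_{k-1}=-t_{k-1}\big(u_k^TAu_{k-1}+O(\omega a_{k-1})\big).$$
Since $\rho_k^2/t_{k-1}\lesssim a_{k-1}^2$, we obtain $u_k^TAu_{k-1}=O(\omega a_{k-1})$. The symmetry of $A$ and (3.8) now yield $q_{k-1}^Ty_k=O(t_k\omega a_{k-1})$.

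The inner product of (2.1) with $g_{k+1}$ is
$$e_k=\gamma_k(e_{k-1}+w_{k-1}^Ty_k)+\theta_k\,g_{k+1}^Tg_k/G_k^2,$$
and $\theta_k=1+O(\eta_{k-1})$. Hence
$$|g_{k+1}^Tg_k|\lesssim G_k^2\Big(\eta_k+\frac{t_k\omega a_{k-1}}{\rho_{k-1}^2}\Big).$$
By induction and (3.7), $G_k\lesssim\rho_k\rho_{k-1}/a_{k-1}\lesssim Y_k$. The two terms are therefore $O(\eta_kY_k^2)$ and $O(\eta_{k-1}Y_k^2)$. This proves (3.9).

It follows that $G_{k+1}^2\le\|y_k\|^2+2g_{k+1}^Tg_k\le(4\kappa Y_k)^2$. Moreover, $q_k^Tz_k=(1-e_k)\rho_k^2$ and
$$\|Qz_k\|\le\sigma_k+\|Qy_k\|\le\varepsilon/10\le\rho_k/5.$$
Thus
$$u_k^Tz_k\ge\tfrac34\rho_k^2,\qquad \tfrac34Y_k\le\|Pz_k\|\le\|z_k\|\le5\kappa Y_k. \tag{3.10}$$

*Part 3: the new direction.* Suppose that $G:=G_{k+1}\ge\varepsilon/2$. Write $\gamma=\gamma_{k+1}$ and $\theta=\theta_{k+1}$. By (3.10), $Y_k\lesssim G+\rho_k\lesssim G+a_k$. So (3.9) gives
$$|\gamma-1|=\frac{|g_{k+1}^Tg_k|}{G^2}\lesssim\eta_k+\frac{ha_k}{\varepsilon}\lesssim\frac1M.$$
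Hence $|\gamma-1|\le1/2$, and (2.2) gives $\varepsilon\lesssim\rho_{k+1}\le2\rho_k$.

Set $D=\gamma^2G^2+(1-\gamma^2e_k^2)\rho_k^2$. Lemma 2.1 gives
$$q_{k+1}=\frac{(\gamma G^2+\theta\rho_k^2)q_k-\theta\rho_k^2z_k}{D},\qquad \frac{\rho_{k+1}^2}{\rho_k^2}=\frac{G^2}{D}.$$
We have $\|z_k\|^2=G^2+(1-2e_k)\rho_k^2$ and $(\gamma-1)G^2=O(\eta_k\|z_k\|^2)$. Therefore each of $D$, $\gamma G^2+\theta\rho_k^2$ and $G^2+\theta\rho_k^2$ equals $\|z_k\|^2(1+O(\eta_k))$. With (3.10), this proves the last bound in (3.5). It also gives, with scalar error terms,
$$u_{k+1}=(1+O(\eta_k))u_k-(1+O(\eta_k))\frac{\rho_k^2}{\|z_k\|^2}Pz_k, \tag{3.11}$$
$$q_{k+1}-g_{k+1}=\Big(\frac{\rho_{k+1}^2}{\rho_k^2}+O(\eta_k)\Big)z_k+O(\eta_k)q_k. \tag{3.12}$$

From (3.10) and (3.11),
$$a_{k+1}^2\le a_k^2-\frac{\rho_k^4}{2\|z_k\|^2}+O(\eta_ka_k^2)\le\Big(1-\frac1{50\kappa^2}+O(1/M)\Big)a_k^2.$$
This proves the first bound in (3.5).

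Finally, apply $Q$ to (3.12) and use $\|Qz_k\|\le\sigma_k+O(hY_k)$. Since $\rho_{k+1}\gtrsim\varepsilon$,
$$\frac{\sigma_{k+1}}{\rho_{k+1}^2}\le\frac{\sigma_k}{\rho_k^2}+O\Big(\frac h{a_k}\Big).$$
Summing from $\sigma_0=0$ and using (3.6), we get
$$\sigma_{k+1}\lesssim h\rho_{k+1}^2/a_k\lesssim hY_k\lesssim\varepsilon/M. \tag{3.13}$$
The induction is complete. □

**Lemma 3.4.** *Let $M$ be large and put $\pi_k=Pz_k/t_k$. For $k<N$,*
$$\|\pi_k\|\asymp a_k,\qquad u_k^T\pi_k=\nu_k(1+O(\eta_k)),\qquad \|\pi_k\|^2\le L\nu_k(1+O(\eta_k)). \tag{3.14}$$
*If $N\ge1$, then $\pi_0=Au_0+O(\omega)$. For $k+1<N$,*
$$u_{k+1}=u_k-\frac{\nu_k}{\|\pi_k\|^2}\pi_k+O(\omega),\qquad \pi_{k+1}=Au_{k+1}+\frac{\nu_{k+1}}{\nu_k}\pi_k+O(\omega). \tag{3.15}$$

*Proof.* The first inequality of (3.13), at the preceding index, gives $\sigma_k\lesssim hY_k$. Hence $Qz_k=O(hY_k)$. Also $h^2\le\eta_k$, because $a_k\le\varepsilon/h$. Thus
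$$u_k^Tz_k=\rho_k^2(1+O(\eta_k)),\qquad \|z_k\|^2=t_k^2\|\pi_k\|^2(1+O(\eta_k)).$$
Together with (3.8), (3.10) and (3.11), these give the first two claims in (3.14) and the first recurrence.

Since $\rho_k\le G_k$, (3.9) gives
$$\|z_k\|^2\le G_{k+1}^2+G_k^2+O(\eta_kY_k^2)=\|y_k\|^2+O(\eta_kY_k^2).$$
The third claim follows from (3.8) and $\|Au_k\|^2\le L\nu_k$. The formula for $\pi_0$ follows from $z_0=-y_0$.

For the second recurrence, write $z_{k+1}=(q_{k+1}-g_{k+1})-y_{k+1}$. By (3.8) and (3.12),
$$\pi_{k+1}=Au_{k+1}+(1+O(\eta_{k+1}))\frac{\nu_{k+1}}{\nu_k}\pi_k+O\Big(\omega+\frac{\eta_kY_k}{t_{k+1}}\Big).$$
Here $\eta_{k+1}a_{k+1}^2/a_k\le\omega$, and $\eta_kY_k=\omega\rho_k^2/a_k^2\lesssim\omega t_{k+1}$ by (3.7). □

Without its error terms, (3.15) is the conjugate residual method for $A$. Started with $\pi_0=Au_0$, that method reaches $u_k=0$ for some $k\le\dim U$ [14, Chapter 6].

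**Lemma 3.5.** (a) *If $M$ exceeds a constant depending on $\mu,L,K,r$, then $N\le r$.*

(b) *If $M$ exceeds a constant depending on $\mu,L,K$, then $N\le2+3\sqrt\kappa\ln(1/\omega)$.*

*Proof.* (a) Suppose that $N>r$. Let $(\tilde u_k,\tilde\pi_k)$ be the error-free sequence starting from $(u_0,Au_0)$. The first map in (3.15) has bounded derivative where $\|u_k\|\lesssim\|\pi_k\|$. The second has bounded derivative where $\|u_{k+1}\|+\|\pi_k\|\lesssim\|u_k\|$. By (3.5) and (3.14), these conditions survive perturbations of size at most a small constant times $a_k$.

Hence, for a large constant $C$ and $M\ge C^{r+2}$, induction gives
$$\|u_k-\tilde u_k\|+\|\pi_k-\tilde\pi_k\|\le C^{k+1}\omega\le a_k/C,\qquad 0\le k\le r.$$
Then $\tilde u_k\ne0$ for all $k\le r$, contradicting finite termination.

(b) Assume $N\ge3$. Put $p_k=A^{-1}\pi_k/\nu_k$ and $S_k=p_k^TAp_k\asymp a_k^{-2}$. For $k+1<N$, Lemma 3.4 gives
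$$u_{k+1}^T\pi_k=O(\omega a_k),\qquad p_{k+1}=p_k+\frac{u_{k+1}}{\nu_{k+1}}+O\Big(\frac{\omega}{a_{k+1}^2}\Big),$$
and therefore
$$a_k^2-a_{k+1}^2=\frac{\nu_k^2}{\|\pi_k\|^2}+O(\omega a_k)\ge\frac{\nu_k}{2L},\qquad S_{k+1}-S_k=\frac{1+O(\eta_{k+1})}{\nu_{k+1}}. \tag{3.16}$$
Using $\pi_k^Tp_k=\nu_kS_k$, we also find
$$u_{k+1}^Tp_{k+1}=u_k^Tp_k-(a_k^2-a_{k+1}^2)S_k+\frac{a_{k+1}^2}{\nu_{k+1}}+O(\eta_{k+1}).$$
So the quantity $u_k^Tp_k-a_k^2S_k$ changes by $O(\eta_{k+1})$ in one step. Initially it is $O(\eta_0)$. The $\eta_k$ increase geometrically and are at most $1/M$, so it remains $O(1/M)$. Thus
$$a_k^2S_k\le\sqrt{a_k^2S_k/\mu}+O(1/M),$$
which gives $a_k^2S_k\le2/\mu$ for large $M$.

For $1\le k\le N-2$, put $\xi=1-a_{k+1}^2/a_k^2$ and $\xi'=1-S_{k-1}/S_k$. By (3.16), both lie in $(0,1)$, and $\xi\xi'\ge1/(8\kappa)$. Hence
$$(1-\xi)(1-\xi')\le\exp(-2\sqrt{\xi\xi'})\le\exp(-1/\sqrt{2\kappa}).$$
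Multiplying these inequalities and using $a_0^2\le\omega$, we obtain
$$\exp\Big(-\frac{N-2}{\sqrt{2\kappa}}\Big)\ge\frac{a_{N-1}^2S_0}{a_1^2S_{N-2}}\gtrsim\Big(\frac{a_{N-1}}{a_0}\Big)^4\ge M^4\omega^2.$$
For large $M$, the left side is at least $\omega^2$. This proves (b). □

**Proposition 3.6.** *Let $M$ be large.*

(i) *If $\|Qg_0\|=\varepsilon$, then $f(x_N)-f(x_{N+1})\gtrsim\varepsilon^2/(Mh)^2$.*

(ii) *If $\|Qg_0\|\le\varepsilon/8$, then $N\ge1$ and $G_N\le8\kappa\varepsilon$.*

*Proof.* (i) By (3.4), $G_N\ge\varepsilon/2$. Then (3.5) gives $7\varepsilon/8\le\|Qq_N\|\le2\varepsilon$. Both statements also hold if $N=0$. As $N$ is not regular, $a_N<M\omega\le\varepsilon/4$. Thus $\rho_N\asymp\varepsilon$, and on $B$,
$$q_N^THq_N\lesssim a_N^2+\omega a_N+\omega^2\lesssim(Mh)^2\rho_N^2.$$
Take $T=c/(Mh)^2$ with a small constant $c$. Since $x_N$ lies in the half box, $x_N-tq_N\in B$ for $0\le t\le\max\{1,T\}$. Also $T\rho_N\le1$. Proposition 2.3 applies.

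(ii) Since $G_0\ge\varepsilon$, the index $0$ is regular. If $G_N<\varepsilon/2$, we are done. Otherwise Lemma 3.3 gives $\|Qq_k\|\le\varepsilon/4$ for all $k\le N$. Since $M\omega\le\varepsilon/4$, the failure of regularity forces $\rho_N<\varepsilon/2$. Also $a_{N-1}\ge\rho_{N-1}/2$. The last bound in (3.5) finishes the proof. □

We now return to Algorithm 2.2.

**Theorem 3.7.** *Under Assumption 3.2, there are $c,F_0\in(0,1)$ with the following property. Suppose that $X_j,\dots,X_{j+4}\in W$, that $F(X_j)\le F_0$, and that one of these conditions holds for all $j\le i\le j+3$:*
$$\text{(a)}\ \ m_i\ge r+1;\qquad\qquad \text{(b)}\ \ m_i\ge5\sqrt\kappa\,\ln(1/F(X_i)).$$
*Then*
$$F(X_{j+4})\le(1-c)F(X_j). \tag{3.17}$$
*In case* (b) *the constants depend only on $\mu,L,K$. In case* (a) *they also depend on $r$.*

*If $X_j\in W$ for all large $j$, then, as $\tau\to0$, the number of iterations needed to reach $F\le\tau$ is:*

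- *$O(m\log(1/\tau))$ for a fixed cycle length $m\ge r+1$, in particular for $m=n$;*
- *at most $(C+o(1))\log^2(1/\tau)$ for $m_j=j$, where $C$ depends only on $\mu,L,K$.*

*Proof.* Fix $M$ large enough for Proposition 3.6 and the relevant part of Lemma 3.5. Then take $F_0$ small. Consider one of the four cycles, with starting point $x_0$ and gap $F=F(x_0)$. We may assume $F>0$.

If $G_0\ge\sqrt F/(4KM)$, the first step gains a fixed fraction of $F$ by (2.5).

Otherwise take $\varepsilon,h$ from Assumption 3.2. Then
$$\frac\varepsilon h=\frac{\sqrt F}K,\qquad G_0\le\frac{\varepsilon}{4Mh},\qquad \varepsilon h\ge\varepsilon^{3/2}\ge\frac{F^{3/2}}{K^3}.$$
Whenever Lemma 3.5 is applied with $\omega\ge F^{3/2}/K^3$, condition (a) or (b) allows the cycle at least $N+1$ steps. There are two cases.

If $G_0^2\le\varepsilon h$, then (3.3) holds. By Proposition 3.6(i), the cycle gains a fixed fraction of $F$, unless (2.4) ends it earlier.

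If $G_0^2>\varepsilon h$, then $\varepsilon<G_0^{4/3}$. Put
$$\varepsilon'=8G_0^{4/3},\qquad h'=\frac{\varepsilon'}{4MG_0}.$$
We have $h'\ge h$ and $\varepsilon'/h'\le\varepsilon/h$. The new box is therefore contained in the old one, and $f$ has an $(\varepsilon',h')$-valley at $x_0$. Since $G_0\le\sqrt{F_0}$ is small,
$$\varepsilon'\le G_0,\qquad \varepsilon'\le h'^2=4G_0^{2/3}/M^2,\qquad \varepsilon'h'=16G_0^{5/3}/M\ge G_0^2>\varepsilon h.$$
So (3.3) holds for $(\varepsilon',h')$, and $\|Qg_0\|\le\varepsilon'/8$. Proposition 3.6(ii) gives $G_N\le64\kappa G_0^{4/3}\le G_0^{5/4}$. The cycle therefore ends by (2.4).

In summary, each cycle either gains a fixed fraction of $F$, or starts with $G_0\le\sqrt F$ and ends by (2.4). If all four cycles are of the second kind, then
$$\|g(X_{j+4})\|\le F(X_j)^{(5/4)^4/2}\le F(X_j)^{6/5}.$$
By (3.2), $F(X_{j+4})\le K^2F(X_j)^{6/5}\le F(X_j)/2$. This proves (3.17).

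If $X_j\in W$ for all large $j$, then (2.5) and (3.2) give $F(X_j)\to0$. The first iteration bound follows from (a). For $m_j=j$ and large $j$, monotonicity and (b) give
$$F(X_{j+4})\le\max\big\{(1-c)F(X_j),\ \exp(-j/(5\sqrt\kappa))\big\}.$$
The gap thus decreases geometrically in $j$, and $j$ cycles contain at most $j^2$ iterations. □

## 4. Applications to Degenerate Problems

In this section, implied constants may depend on $f$, but not on $K$, which is chosen large afterwards.

**Theorem 4.1.** *Let $p\ge4$ be even, let $f\in C^p$, and let $x^*$ be a local minimizer. Put $F=f-f(x^*)$ and $S=\{F=0\}$. Suppose that, near $x^*$, the Hessian has constant rank $r$ on $S$ and*
$$F(x)\gtrsim\operatorname{dist}(x,S)^p,\qquad F(z+v)\lesssim\|v\|^p\quad(z\in S,\ v\in\ker H(z)). \tag{4.1}$$
*Then Assumption 3.2 holds on a neighborhood of $x^*$. Hence the rates of Theorem 3.7 hold whenever $X_j\to x^*$.*

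*Proof.* Only part (ii) of the assumption needs proof. Let $z$ be a point of $S$ nearest to $x$, and let $U,V$ be the range and kernel of $H(z)$. Write $x-z=u+v$ with $u\in U$, $v\in V$, and put $\delta=\|x-z\|$. Constant rank and smoothness give uniform eigenvalue and Lipschitz bounds for $PHP$.

Write the Taylor polynomial of degree $p$ of $F$ at $z$ as $\sum T_{ij}$, where $T_{ij}$ has degree $i$ in $u$ and $j$ in $v$. The $l$th derivative of the remainder is $o(\delta^{p-l})$ for $l\le2$, uniformly in $z$. Nonnegativity and smoothness give
$$\|g(z+v)\|^2\lesssim F(z+v)\lesssim\|v\|^p.$$
So $T_{0j}=0$ for $j<p$, and $T_{1j}=0$ for $j<p/2$. Every nonzero term therefore has weight $i/2+j/p\ge1$. Also,
$$F(x)\lesssim\|u\|^2+\delta^p,\qquad \|u\|\lesssim\|g(x)\|+\delta^{p/2}.$$
The second bound follows from $u^T(g(x)-g(z+v))\gtrsim\|u\|^2$.

Suppose that $\|g(x)\|^2<F(x)/K$, with $K$ large. Then $F(x)\asymp\delta^p$ and $\|u\|\lesssim\delta^{p/2}$. At points whose components are $O(\delta^{p/2})$ in $U$ and $O(\delta)$ in $V$, the weights give
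$$Qg=O(\delta^{p-1}),\qquad PHQ=O(\delta^{p/2-1}),\qquad QHQ=O(\delta^{p-2}). \tag{4.2}$$
Euler's identity for the terms of weight one gives
$$\tfrac12u^Tg(x)+\tfrac1pv^Tg(x)=F(x)+o(\delta^p).$$
The first term is $O(\delta^p/\sqrt K)$. Hence $\varepsilon=\|Qg(x)\|\asymp\delta^{p-1}$ and $h\asymp K\delta^{p/2-1}$. The radii of the box are of orders $\delta^{p/2}/K$ and $\delta/K^2$. For large $K$, (4.2) therefore gives (3.1), and $\varepsilon\le h^2$. □

**Corollary 4.2.** *Let $f\in C^p$ be convex, with $p\ge4$ even. Suppose that a minimizer $x^*$ satisfies $f(x^*+v)-f(x^*)\asymp\|v\|^p$ for small $v\in\ker H(x^*)$. Then the rates of Theorem 3.7 hold from every starting point. This includes $f(x)=\|Ex-b\|_p^p$ for every $b$ and every matrix $E$ of full column rank.*

*Proof.* We use the weighted principal part, as in Schulz [15]. The weights in the preceding proof required only the upper bound on the kernel. Thus, as $\delta\to0$,
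$$\delta^{-p}F(x^*+\delta^{p/2}u+\delta v)\to T_{20}+T_{1,p/2}+T_{0p}$$
uniformly on bounded sets. The limit is convex and nonnegative. If it vanishes at $(u,v)$, it vanishes on the segment from the origin to that point. Its three terms have different total degrees, so each vanishes. This forces $u=v=0$.

It follows that $F\gtrsim\|u\|^2+\|v\|^p$ near $x^*$. The minimizer is unique, the level sets are bounded, and Theorem 4.1 applies. By (2.5), $g(X_j)\to0$, so $X_j\to x^*$.

For $\|Ex-b\|_p^p$, a vector $v\in\ker H(x^*)$ is orthogonal to every row of $E$ with nonzero residual. Hence $F(x^*+v)=\|Ev\|_p^p\asymp\|v\|^p$. □

The corollary covers Powell's singular function. It also covers every convex analytic function with an isolated minimizer at which the Hessian has a one-dimensional kernel. The next theorem needs no growth assumption.

**Theorem 4.3.** *Let $f(x)=\ln\sum_ic_ie^{b_i^Tx}$, where the sum is finite and $c_i>0$. Suppose that $f^*=\inf f>-\infty$. Then the rates of Theorem 3.7 hold from every starting point. With $m_j=n$ and the Armijo-type rule, $O(\log(1/\tau))$ function and gradient evaluations suffice to reach $f-f^*\le\tau$.*

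*Proof.* We split the data as in [8, 9]. Consider the cone $\{v:b_i^Tv\le0\text{ for all }i\}$. Let $J$ be the set of indices whose inequality is strict somewhere on the cone, and let $I$ be its complement. Adding and scaling vectors of the cone gives $\bar v$ with
$$b_i^T\bar v=0\quad(i\in I),\qquad b_i^T\bar v\le-1\quad(i\in J).$$
Since $f$ is bounded below, $I$ is nonempty. Put $U=\operatorname{span}\{b_i:i\in I\}$ and $V=U^\perp$. Denote the partial sums over $I$ and $J$ by $Z_I$ and $Z_J$, and write
$$f(x)=f_I(Px)+f_J(x),\qquad f_I=\ln Z_I,\qquad f_J=\ln(1+R),\qquad R=Z_J/Z_I.$$

No nonzero $u\in U$ satisfies $b_i^Tu\le0$ for all $i\in I$. Otherwise $u+t\bar v$, for large $t$, would place an index of $I$ in $J$. Hence $f_I$ is coercive on $U$. Its Hessian is a covariance matrix of the $b_i$, $i\in I$. It is positive definite on $U$, since a null vector or its negative would satisfy the excluded inequalities. Let $u^*$ minimize $f_I$ on $U$. Moving along $\bar v$ shows that $f^*=f_I(u^*)$.

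Direct differentiation gives
$$\|\nabla R\|\lesssim R,\qquad \|\nabla f_J\|+\|\nabla^2f_J\|\lesssim R,\qquad -\bar v^Tg\ge\frac R{1+R}. \tag{4.3}$$
The first three derivatives of $f$ are globally bounded, so (2.5) gives $g(X_j)\to0$. By (4.3), $R(X_j)\to0$ and $\nabla f_I(PX_j)\to0$. Therefore $F(X_j)\to0$.

It remains to check Assumption 3.2 on a small sublevel set $W$ of $F$. Part (i) follows from $\|g\|^2\lesssim F$. On $W$, the point $Px$ is near $u^*$, $R\asymp f_J\le F$, and
$$f_I(Px)-f^*\lesssim\|\nabla f_I(Px)\|^2\lesssim\|g\|^2+F^2.$$
If $\|g\|^2<F/K$, with $K$ large and $F$ small, this forces $f_J\ge F/2$. Since $\bar v\in V$ and $Qg=Q\nabla f_J$, (4.3) gives $\varepsilon\asymp F$ and $h\asymp K\sqrt F$.

The radii of the box are then at most one, so $R=O(F)$ throughout it. Hence $PHQ$ and $QHQ$ are $O(F)$ there. The matrix $PH(x)P$ is close to $\nabla^2f_I(u^*)$. Taking $K$ large, and then $W$ small, proves part (ii).

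Finally, the restriction $\varphi$ of $f$ to a unit-speed line satisfies $|\varphi'''|\lesssim\varphi''$. The probe and all trial steps have bounded length, so $\varphi''$ varies along them by a bounded factor. Thus (2.3) holds for all $t\le\bar t_k/C$, with $C$ independent of the iteration. Each line search therefore uses a bounded number of evaluations. □

A sum of log-sum-exp functions is again of this form, as one sees by expanding the product of the sums. The expansion is needed only in the proof. Theorem 4.3 therefore covers binary and multinomial logistic regression on every finite data set, including partially separable data.

**Remark 4.4.** The upper bound in (4.1) cannot simply be omitted. Let $f=(u-v^2)^2+v^p$ with $p\ge6$ even, and start at $(s^2,s)$ with $s>0$ small. Under the exact rule, every step stays in the set $|u-v^2|\le s^{p/2}$. Comparing the midpoint of a step with its endpoints shows that $v$ changes by at most $3s^{p/4}$. Reducing $f$ by any fixed factor therefore takes at least a constant times $s^{1-p/4}$ steps. So (3.17) fails for every fixed cycle length.

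## 5. Conclusion

Under Assumption 3.2, the spectral PRP direction with one extra restart test gives linear convergence of the function values, for any fixed cycle length greater than $r$. The assumption holds for full-rank least $p$th power problems with even $p\ge4$, and for all log-sum-exp problems with a finite infimum.

The results are asymptotic and assume exact arithmetic. For cycles of length $r+1$, the proved constant $c$ deteriorates exponentially with $r$. Growing cycles remove that dependence at the cost of one logarithm. Minimizers with several different degenerate orders, such as that of $u^2+v^4+w^6$, are not covered.
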